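# Capacity Region of the Cooperative Multiple Access Channel with Noncausal States at One Encoder and Switched State and Output Observations at the Other

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-user multiple access channel governed by i.i.d. states. Encoder 1 knows the states noncausally and sends a common and an individual message. Encoder 2 sends only the common message and receives a strictly causal observation. Zaidi, Piantanida and Shamai found the capacity region when this observation is the state.

We extend their theorem, for every discrete memoryless channel, to *switched* observations. After each channel use, Encoder 2 sees a signal $Z$ together with the state, the noisy channel output, or nothing more. Its own input and $Z$ select which of the three it sees. The signal $Z$ must be a function of the inputs and the state, and also a function of the output and Encoder 2's input. The capacity region is single-letter. It covers intermittent states, adaptive sensing, output feedback and mixtures of these. The converse exchanges outputs for states in three stages, which use two opposite time orders.

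The same region is achievable for arbitrary observations, but it can then fall short of capacity by an unbounded factor. We also show that output feedback to Encoder 1 can multiply the capacity of the original model by an unbounded factor, contrary to a remark that accompanies the original theorem. Finally, we determine the capacity region of the Gaussian model in which Encoder 2 has output feedback, with or without strictly causal states.

## I. Introduction

What an encoder can do with state information depends on when the information arrives. Gel'fand and Pinsker [2] found the capacity of a single-user channel whose entire state sequence is known to the encoder in advance. Output feedback does not increase that capacity [7], although it can help when the look-ahead is finite [18]. In multiple access channels (MACs), even past states are useful, because the encoders can describe them to the receiver [4]–[6]. MACs with feedback and noncausal states at both encoders are studied in [8].

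Two capacity theorems concern the MAC in which one encoder knows both messages and all the states, while the other knows only the common message. Somekh-Baruch, Shamai and Verdú [3] solved the case in which the second encoder observes nothing. Zaidi, Piantanida and Shamai [1, Theorem 1] solved the case in which it observes all past states. In both models its input is independent of the current state.

This independence is lost once the second encoder observes a signal that the first can influence, since it can then be told about future states. Signalling of this kind goes back to Gossner, Hernández and Neyman [9], and it is used in the lower bounds of [10] for a relay channel. The closest capacity results are the following two. Gattegno, Permuter, Shamai and Özgür [11] treat deterministic links between encoders when the receiver knows the states. Lapidoth, Wang and Yan [12] treat a single message and a helper with a separate noiseless link to the encoder and the receiver. We need neither states at the receiver nor a separate link.

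### A. Studied Model

Let $W_c$ be the common message and $W_1$ the individual message. Encoder 1 knows $(W_c,W_1,S^n)$. At time $i$, Encoder 2 knows $W_c$ and its past observations $O^{i-1}$. The receiver has only the output $Y^n$. The model of [1] is the case $O=S$, and that of [3] is the case of constant $O$.

### B. Main Contributions

Theorem 1 gives the capacity region for all finite alphabets and all switched observations (Definition 2). It contains the regions of [1] and [3]. The formula differs from that of [1] by one quantity, $\Delta$, which is the net rate from Encoder 1 to Encoder 2 after paying for the state description.

The main new step is the converse. The auxiliary variable of [1] contains past states and future outputs, and noisy feedback destroys its Markov property. The auxiliary variable used with feedback [7] contains past outputs and future states, and it does not determine an input computed from past states. We pass from $Y^n$ to $S^n$ through two hybrid sequences. This gives a different auxiliary variable for each kind of observation, and these combine into one admissible pair.

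Theorem 2 marks the limits of the formula. It can fail by an unbounded factor if Encoder 2 sees both the state and the noisy output of the same channel use, or if $Z$ is hidden from the receiver. The same example disproves the remark in [1, Section III-A] that feedback to Encoder 1 leaves the region unchanged. The theorem of [1] itself is not affected.

Theorem 3 settles the Gaussian model when Encoder 2 sees past outputs, with or without past states. For general noisy discrete channels, we do not determine the capacity region when it sees both.

### C. Outline and Notation

Section II defines the model. Sections III and IV treat the discrete and Gaussian cases, and Section V concludes. The longer proofs are in the Appendix.

Logarithms have base 2. We write $[1:n]=\{1,\dots,n\}$ and $Y_i^n=(Y_i,\dots,Y_n)$. Boldface letters are sequences of length $n$, and $*$ is a constant symbol. Integer rounding of $2^{nR}$ is ignored.

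## II. System Model and Definitions

The states are i.i.d. with law $Q_S$, where $Q_S(s)>0$ for all $s$. A memoryless channel $W_{Y,O|X_1,X_2,S}$ produces the output $Y$ and the observation $O$. The messages are uniform on sets $\mathcal W_c$ and $\mathcal W_1$. They are independent of each other and of the states.

**Definition 1.** A code of length $n$ consists of encoders
$$X_{1,i}=\phi_{1,i}(W_c,W_1,S^n),\qquad X_{2,i}=\phi_{2,i}(W_c,O^{i-1}),$$
and a decoder that estimates $(W_c,W_1)$ from $Y^n$. Its rates are $\frac1n\log|\mathcal W_c|$ and $\frac1n\log|\mathcal W_1|$. A pair $(R_c,R_1)$ is achievable if it is the limit of the rates of codes whose lengths tend to infinity and whose average error probabilities vanish. The capacity region is the set of achievable pairs, which is closed.

**Definition 2.** The observation is *switched* if there are maps $g,h,m$ such that, for all inputs and states, with probability one,
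$$Z:=g(X_1,X_2,S)=h(X_2,Y),\tag{1}$$
and, with the *mode* $M:=m(X_2,Z)\in\{\mathsf s,\mathsf f,\mathsf e\}$,
$$O=\begin{cases}(Z,S)&\text{if }M=\mathsf s\quad\text{(state)},\\ (Z,Y)&\text{if }M=\mathsf f\quad\text{(feedback)},\\ (Z,*)&\text{if }M=\mathsf e\quad\text{(empty)}.\end{cases}\tag{2}$$

A constant $Z$ satisfies (1) for every channel. Hence $O=S$, $O=Y$ and constant $O$ are always switched. So is the model in which Encoder 2 decides adaptively, through its input, which of the three it measures.

If $Z$ is a component of the state that appears in $Y$, we obtain randomly intermittent observations. More generally, $Z$ can be any noiseless component of the output, including one that depends on $X_1$.

## III. Discrete Memoryless Case

All alphabets in this section are finite.

### A. Capacity Region

Let $\mathcal P$ be the set of laws
$$Q_S\,P_{U,V,X_1,X_2|S}\,W_{Y,O|X_1,X_2,S}$$
with finite-valued $U$ and $V$. Here $X_2$ may depend on $S$. For such a law, put
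$$\begin{aligned}
\Delta&=I(V;O|X_2)-I(V,X_2;S),\\
\Theta&=I(U;Y|V,X_2)-I(U;S|V,X_2),\\
\Lambda&=I(U,V,X_2;Y)-I(U,V,X_2;S).
\end{aligned}$$
Let $\mathcal C$ be the set of nonnegative pairs such that
$$R_1\le\Theta+\Delta,\qquad R_c+R_1\le\Lambda\tag{3}$$
for some law in $\mathcal P$ with $\Delta\ge0$.

**Proposition 1.** The set $\mathcal C$ is convex and compact. It is exhausted by laws with $|\mathcal U|\le|\mathcal S||\mathcal X_1|$ and $|\mathcal V|\le|\mathcal S||\mathcal X_1|+2$.

**Proof:** See Appendix A.

**Theorem 1.** For every discrete memoryless channel and every observation, all pairs in $\mathcal C$ are achievable. If the observation is switched, then $\mathcal C$ is the capacity region, and this remains true when Encoder 1 is also given $O^{i-1}$ at time $i$.

**Proof:** The coding scheme is described below. Its error analysis and the converse are in Appendix B.

Suppose that the conditional law of $O$ does not depend on $x_1$. Then $V\leftrightarrow(S,X_2)\leftrightarrow O$ is a Markov chain, and
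$$\Delta=-I(X_2;S)-I(V;S|O,X_2).\tag{4}$$
For $O=S$, the condition $\Delta\ge0$ therefore says that $X_2$ is independent of $S$, and then $\Delta=0$. Thus (3) becomes exactly [1, Theorem 1]. For constant $O$, the condition says that $(V,X_2)$ is independent of $S$. Merging $V$ into $U$ then gives the region of [3].

Two cases with feedback also have simple forms.

**Corollary 1.**

1. For any channel with $O=Y$, the capacity region is the union over $P_{V,X_1,X_2|S}$ of the nonnegative pairs with
$$R_1\le I(V;Y|X_2)-I(V,X_2;S),\qquad R_c+R_1\le I(V,X_2;Y)-I(V,X_2;S).$$
2. If $Y$ is a function of $(X_1,X_2,S)$ and $O=(S,Y)$, it is the union over $P_{X_1,X_2|S}$ of the nonnegative pairs with
$$R_1\le H(Y|S,X_2)-I(X_2;S),\qquad R_c+R_1\le H(Y)-I(S;X_2,Y).$$

**Proof:** In part 1, both bounds in (3) depend only on the pair $(U,V)$. Rename this pair $V$ and take $U$ constant. The condition $\Delta\ge0$ then follows from $R_1\ge0$.

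In part 2, the observation is switched with $Z=Y$. We have $\Delta=I(V;Y|S,X_2)-I(X_2;S)$ and $\Theta\le I(U;Y|V,S,X_2)$, which give the first bound. For every law in $\mathcal P$,
$$\Lambda\le H(Y)-H(S)+H(S|U,V,X_2,Y)\le H(Y)-I(S;X_2,Y).\tag{5}$$
The choice $V=Y$ with constant $U$ attains both bounds. ∎

**Remark 1.** In the scheme below, one index selects two codewords. The first describes the states of the current block, as in [1]. The second is Encoder 2's input in the next block, matched to the states of that block as in the indirect covering of [11]. We select the index with the likelihood encoder [13] and decode backwards [15].

**Proof of Achievability:**

Fix a law in $\mathcal P$ with $\Delta>0$. The case $\Delta=0$ is treated in Appendix B. If $\Theta\le0$, making $U$ constant preserves $\Delta$ and decreases neither bound in (3). We may therefore assume that $\Theta>0$ or that $U$ is constant.

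Let $(R_c,R_1)$ satisfy (3) strictly. Split $R_1=R_a+R_d$ with $0\le R_a<\Delta$ and $0\le R_d<\Theta$. We can then choose $R_t$ and $R_j$ such that
$$R_t>I(V,X_2;S),\qquad R_j>I(U;S|V,X_2),\tag{6}$$
$$R_a+R_t<I(V;O|X_2),\tag{7}$$
$$R_d+R_j<I(U;Y|V,X_2),\tag{8}$$
$$R_c+R_a+R_t+R_d+R_j<I(U,V,X_2;Y).\tag{9}$$
If $U$ is constant, set $R_d=R_j=0$ and omit (8) and the second condition in (6).

We use a preamble followed by $B$ blocks of length $n$. The states of block $b$ are $\mathbf s[b]$, and $\mathbf s[B+1]$ is a dummy i.i.d. sequence drawn by Encoder 1. We write $p$ for product laws derived from the fixed law.

Fix a small $\eta>0$. We say that $(\mathbf a,\mathbf b,\mathbf c)$ *passes the test for* $I(A;B|C)$ if
$$\log\frac{p(\mathbf b|\mathbf a,\mathbf c)}{p(\mathbf b|\mathbf c)}>n\big(I(A;B|C)-\eta\big).$$

**Codebook Generation:** The indices $c,a,d,t,j$ have rates $R_c,R_a,R_d,R_t,R_j$. The indices $k$ and $k'$ range over pairs $(a,t)$, so each takes $\Gamma=2^{n(R_a+R_t)}$ values. Independently for each $b\in[1:B+1]$, draw:

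1. codewords $\mathbf x_{2,b}(c,k')$ from $p(\mathbf x_2)$;
2. for each of these, codewords $\mathbf v_b(c,k',k)$ from $p(\mathbf v|\mathbf x_2)$;
3. for each of those, codewords $\mathbf u_b(c,k',k,d,j)$ from $p(\mathbf u|\mathbf v,\mathbf x_2)$.

Take $|\mathcal W_c|=\lceil 2^{nBR_c}/(n\Gamma)\rceil$ and $|\mathcal W_1|=\lceil 2^{nBR_1}/(n\Gamma)\rceil$. Give each common message an independent uniform label $(c_1,\dots,c_B)$. Give each individual message an independent uniform label $(a_1,d_1,\dots,a_B,d_B)$. Set $a_0=c_{B+1}=1$.

**Encoding:** Write $k_b=(a_b,t_b)$. Encoder 1 draws $t_0$ with probability proportional to $p\big(\mathbf s[1]\,\big|\,\mathbf x_{2,1}(c_1,k_0)\big)$. For $b=1,\dots,B$ in turn, it draws $t_b$ with probability proportional to
$$p\big(\mathbf s[b]\,\big|\,\mathbf v_b(c_b,k_{b-1},k_b),\mathbf x_{2,b}(c_b,k_{b-1})\big)\cdot p\big(\mathbf s[b+1]\,\big|\,\mathbf x_{2,b+1}(c_{b+1},k_b)\big).\tag{10}$$
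It then draws each $j_b$ with probability proportional to
$$p\big(\mathbf s[b]\,\big|\,\mathbf u_b(c_b,k_{b-1},k_b,d_b,j_b),\mathbf v_b,\mathbf x_{2,b}\big),$$
where $\mathbf v_b$ and $\mathbf x_{2,b}$ are the codewords already selected. Whenever all weights vanish, the choice is uniform. The input in block $b$ is generated letter by letter from $P_{X_1|U,V,X_2,S}$.

Encoder 1 conveys $k_0$ to Encoder 2 in the preamble. In block $b$, Encoder 2 sends $\mathbf x_{2,b}(c_b,k_{b-1})$, using its estimate of $k_{b-1}$. It then estimates $k_b$ as the unique $k$ whose codeword passes the test for $I(V;O|X_2)$.

**Decoding:** The receiver tries every value of $k_B$ and works backwards. Given $k_b$, it looks for the unique $(c_b,k_{b-1},d_b,j_b)$ whose codewords, with $\mathbf y[b]$, pass the tests for both $I(U,V,X_2;Y)$ and $I(U;Y|V,X_2)$. A trial is abandoned if there is no unique choice.

This produces a list of at most $\Gamma$ pairs of labels. The receiver outputs the unique common message and the unique individual message whose labels occur in the list.

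### B. Examples

*Example 1 (intermittent states).* The inputs are bits. The state is $S=(\Sigma,E)$, where $\Sigma$ is a fair bit and $E$ is an independent Bernoulli$(p)$ variable. With a fair noise bit $\xi$, let $Y'=(X_1,\xi)$ if $\Sigma=0$ and $Y'=(\xi,X_1)$ if $\Sigma=1$. The output is $Y=(Y',X_2,E)$. Encoder 2 observes $E$, and it observes $\Sigma$ only when $E=1$. This observation is switched, with $Z=E$.

*Claim 1:* The capacity region is
$$R_1\le\tfrac{1+p}2,\qquad R_c+R_1\le\tfrac32,\qquad R_c+2R_1\le2 .$$

*Proof:* Each value of $(X_1,\Sigma)$ allows one even-parity and one odd-parity value of $Y'$. These two values are equally likely, and together they determine $(X_1,\Sigma)$. Hence, for every law of $(X_1,\Sigma)$,
$$H(Y')\ge1+\tfrac12H(X_1,\Sigma)\ge1+\tfrac12H(\Sigma).$$
Put $\tau=1-H(\Sigma|V,X_2,E)$. By (4), $\Sigma$ is independent of $(V,X_2)$ given $E=0$, so $0\le\tau\le p$. The last display gives
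$$H(\Sigma|U,V,X_2,E)-H(Y'|U,V,X_2,E)\le\tfrac{1-\tau}2-1 .$$
Since $H(Y'|V,X_2,E)\le2$ and $H(Y)-H(S)\le2$, we obtain $\Theta\le(1+\tau)/2$ and $\Lambda\le(3-\tau)/2$.

Both bounds are attained by independent fair inputs and $U=X_1$, with $V$ revealing $\Sigma$ on an independently chosen part of $\{E=1\}$ of probability $\tau$. Eliminating $\tau$ proves the claim. ∎

The region thus grows strictly with $p$, from that of [3] at $p=0$ to that of [1] at $p=1$.

*Example 2 (feedback).* Let the inputs be bits, let $S$ be a fair bit, and let $Y=(X_1,Y')$ with $Y'=X_2\vee S$.

*Claim 2:* The largest common rate is $1+\log\frac54\approx1.32$ when $O=S$, and $\frac32$ when $O=(S,Y)$.

*Proof:* When $O=S$, the input $X_2$ is independent of $S$, and (5) gives $\Lambda\le1+I(X_2;Y')$. The Z-channel from $X_2$ to $Y'$ has capacity $\log\frac54$. Coding separately over the two output components attains this bound.

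When $O=(S,Y)$, Corollary 1 bounds the rate by $H(Y|S)\le\frac32$. For equality, take $X_1$ fair and independent of $(S,X_2)$. Take $X_2=1$ when $S=1$, and $X_2$ fair when $S=0$. Then $Y'=X_2$ and $H(Y|S,X_2)=1\ge I(X_2;S)$. ∎

### C. Common-message Capacity

For a switched observation, Theorem 1 shows that the common-message capacity is the maximum of $\Lambda$ subject to $\Delta\ge0$. Outside that class it can be far larger.

**Theorem 2.** For every integer $\ell\ge1$ there are a finite state law and a finite channel $W_{Y|X_1,X_2,S}$ with the following properties. Whatever the observation, every pair in $\mathcal C$ satisfies
$$R_c+R_1\le2+\log\ell .$$
Nevertheless, $(R_c,R_1)=(\ell+\log\ell,\,0)$ is achievable in each of these settings:

1. $O=S$, and Encoder 1 is also given $Y^{i-1}$;
2. $O=(S,Y)$;
3. $O=(S,Z)$, where $Z$ is a suitable function of $X_1$.

**Proof:** See Appendix C.

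**Remark 2.** Setting 1 is the feedback model of [1, Section III-A], where it is stated without proof that the capacity region is the same as without feedback. Theorem 2 shows that the ratio of the two common-message capacities is unbounded. Settings 2 and 3 show that neither of the two requirements in (1) can be dropped from Theorem 1.

## IV. Memoryless Gaussian Case

### A. Channel Model

Let
$$Y_i=X_{1,i}+X_{2,i}+S_i+\xi_i,$$
where the states and the noise are independent i.i.d. centred Gaussian sequences with variances $Q$ and $N$. The inputs satisfy $\sum_iX_{k,i}^2\le nP_k$ for $k=1,2$. We assume $P_1,P_2,Q,N>0$.

### B. Capacity Region

Take $\rho_{12}\in[0,1]$, $\rho_{1s}\in[-1,0]$ and $\rho_{2s}\in[0,1)$ with $\rho_{12}^2+\rho_{1s}^2\le1$. Put $P'=P_1(1-\rho_{12}^2-\rho_{1s}^2)$ and
$$r_1=\frac12\log\Big[(1-\rho_{2s}^2)\Big(1+\frac{P'}N\Big)\Big],$$
$$r_2=\frac12\log\left(1+\frac{\big(\sqrt{P_2}+\rho_{12}\sqrt{P_1}+\rho_{2s}\sqrt Q\big)^2}{P'+\big(\sqrt{Q(1-\rho_{2s}^2)}+\rho_{1s}\sqrt{P_1}\big)^2+N}\right).$$

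**Theorem 3.** Let $O=Y$ or $O=(S,Y)$. With or without output feedback to Encoder 1, the capacity region of the Gaussian model is the union, over these parameters, of the nonnegative pairs with
$$R_1\le r_1,\qquad R_c+R_1\le r_1+r_2 .\tag{11}$$

**Proof:** See Appendix D.

Restricting to $\rho_{2s}=0$ gives the capacity region without feedback [1, Theorem 4], [3]. The new parameter aligns Encoder 2's codeword with the state, an effect also exploited by a message-cognizant helper [12].

**Corollary 2.** For all $P_1,P_2,Q,N>0$, output feedback to Encoder 2 strictly increases the Gaussian common-message capacity.

**Proof:** Start from a maximizer of $r_1+r_2$ with $\rho_{2s}=0$. For small $t>0$, set $\rho_{2s}=t$ and multiply $(\rho_{12},\rho_{1s})$ by $\sqrt{1-2Nt^2/P_1}$. Then $P'\ge2Nt^2$, so $r_1\ge\frac12\log[(1-t^2)(1+2t^2)]\ge0$.

The square root of the numerator in $r_2$ increases by $t\sqrt Q+O(t^2)$. The denominator and $r_1$ change by $O(t^2)$. Hence $r_1+r_2$ increases for small $t$. ∎

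## V. Conclusions

The capacity theorem of [1] extends to all switched observations once a single term $\Delta$ is added. Encoder 2 may see the state at some times and the noisy output at others, and the pattern may depend on the inputs and the state as Definition 2 allows. If it sees both at the same time, the formula can fail badly. We solved that case for deterministic and Gaussian channels. For general discrete channels we leave it open, as we do the model of [1] with output feedback to Encoder 1.

## Appendix

### A. Proof of Proposition 1

Write
$$\begin{aligned}
\Delta&=H(O|X_2)-H(S)+[H(S|V,X_2)-H(O|V,X_2)],\\
\Theta&=[H(S|U,V,X_2)-H(Y|U,V,X_2)]-[H(S|V,X_2)-H(Y|V,X_2)],\\
\Lambda&=H(Y)-H(S)+[H(S|U,V,X_2)-H(Y|U,V,X_2)].
\end{aligned}\tag{A-1}$$
Mix two laws in $\mathcal P$ and append the mixing variable to $V$. The bracketed terms are linear under this operation, while $H(O|X_2)$ and $H(Y)$ are concave. Hence $\Delta$, $\Theta$ and $\Lambda$ are at least their averages, and $\mathcal C$ is convex.

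We use the support lemma [16, Appendix C]: the averages of $d$ continuous functions on a connected compact set of distributions can be preserved by a mixture with at most $d$ atoms.

First, for each $(v,x_2)$, preserve $P_{S,X_1|v,x_2}$ and the bracket that involves $U$. This takes $|\mathcal S||\mathcal X_1|$ values of $U$. Next, for each $x_2$, apply the lemma to the distributions $P_{U,S,X_1|v,x_2}$, preserving $P_{S,X_1|x_2}$ and the three distinct brackets. This takes $|\mathcal S||\mathcal X_1|+2$ values of $V$.

All quantities in (A-1) are unchanged. They are continuous in the law, so $\mathcal C$ is compact. ∎

### B. Proof of Theorem 1

#### 1) Direct Part

We use the standard soft-covering lemma (see [14]). We include its proof, which applies to both discrete and Gaussian variables.

**Lemma 1.** Let $(A,C,D)$ have a joint density or mass function, and let $R>I(C;D|A)$. Draw $\mathbf A$ i.i.d., and draw $\mathbf C(t)$, $t\in[1:2^{nR}]$, conditionally independently from $p(\mathbf c|\mathbf A)$. Then
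$$\mathbb E\Big\|2^{-nR}\sum_tp(\cdot|\mathbf C(t),\mathbf A)-p(\cdot|\mathbf A)\Big\|_1\to0 .$$

*Proof:* Draw $\mathbf D$ from $p(\mathbf d|\mathbf A)$ and put $L_t=p(\mathbf D|\mathbf C(t),\mathbf A)/p(\mathbf D|\mathbf A)$. The quantity to be bounded is $\mathbb E|2^{-nR}\sum_tL_t-1|$. Given $(\mathbf A,\mathbf D)$, the $L_t$ are i.i.d. with mean one.

Let $\gamma=2^{nR'}$ with $I(C;D|A)<R'<R$. Splitting $L_t$ at $\gamma$ and bounding the variance of the truncated part gives the bound
$$\sqrt{\gamma2^{-nR}}+2\,\mathbb E[L_1\mathbf 1\{L_1>\gamma\}].$$
The last expectation is the probability, under the i.i.d. joint law, that the information density exceeds $nR'$. It vanishes by the law of large numbers. ∎

*The preamble.* Since $\Delta>0$, equation (4) shows that the law of $O$ depends on $x_1$. Choose $x_1,x_1',x_2,s$ such that this law differs at $(x_1,x_2,s)$ and $(x_1',x_2,s)$.

Let Encoder 2 send $x_2$. To signal 0, Encoder 1 sends $x_1$. To signal 1, it sends $x_1'$ when the state is $s$ and $x_1$ otherwise. The resulting binary-input channel to Encoder 2 has distinct rows, so its capacity is positive. Hence $k_0$ can be conveyed reliably in $\kappa n$ uses, with $\kappa$ independent of $n$ and $B$.

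*An ideal law.* Fix $B$ and the transmitted labels. We analyse the system in which Encoder 2 always transmits with the true $k_{b-1}$, and we count each of its wrong estimates as an error. The actual system agrees with this one up to the first such error.

For $b\in[0:B]$, define a law $\mathsf L_b$ of the codebooks, the indices $t_0,\dots,t_b$ and the states as follows. The indices are uniform, mutually independent and independent of the codebooks. Given the indices and codebooks, the state blocks are independent, and:

- blocks $1,\dots,b$ have law $p(\mathbf s|\mathbf v,\mathbf x_2)$ at the selected codewords;
- block $b+1$ has law $p(\mathbf s|\mathbf x_2)$ at the selected codeword;
- later blocks have law $Q_S^n$.

Let $\mathsf L_{-1}$ be the true law of the codebooks and the states.

Under $\mathsf L_b$, the conditional law of $t_b$ given all other variables is the encoder's selection rule. Consider the law obtained by applying this rule to $\mathsf L_{b-1}$. Its total variation distance from $\mathsf L_b$ equals the distance between $\mathsf L_{b-1}$ and the marginal of $\mathsf L_b$ without $t_b$.

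For $b\ge1$, these two laws differ only in $(\mathbf s[b],\mathbf s[b+1])$. Apply Lemma 1 with
$$A=X_2,\qquad C=(V,X_2'),\qquad D=(S,S'),$$
where $(X_2',S')$ is an independent copy of $(X_2,S)$. By (6),
$$I(C;D|A)=I(V;S|X_2)+I(X_2;S)<R_t,$$
so the distance vanishes. For $b=0$ we need only $R_t>I(X_2;S)$. The same argument applies to each $j_b$, with $A=(V,X_2)$, $C=U$ and $D=S$.

By the triangle inequality over these $2B+1$ steps, the true law is within $o(1)$ in total variation of an ideal law. Under the ideal law, all $t_b$ and $j_b$ are uniform and independent of the codebooks. The states, Encoder 1's inputs, the outputs and the observations are generated memorylessly from the selected codewords according to the fixed law.

*Errors under the ideal law.* The selected codewords pass all tests with probability tending to one. By Markov's inequality, a sequence $\mathbf a$ drawn from $p(\mathbf a|\mathbf c)$, conditionally independently of $\mathbf b$, passes the test for $I(A;B|C)$ with probability at most $2^{-n(I(A;B|C)-\eta)}$. There are three kinds of wrong candidates.

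- At Encoder 2, a wrong $k$ gives a codeword $\mathbf v$ that is independent of $\mathbf o[b]$ given $\mathbf x_2$. The union bound vanishes by (7).
- At the receiver, given the true $k_b$, a wrong $(c,k')$ gives a triple of codewords independent of $\mathbf y[b]$. The union bound vanishes by (9).
- The true $(c,k')$ with a wrong $(d,j)$ gives a codeword $\mathbf u$ that is independent of $\mathbf y[b]$ given $(\mathbf v,\mathbf x_2)$. The union bound vanishes by (8).

Thus, for small $\eta$, with probability tending to one Encoder 2 makes no error and the list contains the true labels.

The list is independent of the labels of the other messages. The probability that one of those labels occurs in it is therefore at most $2/n$. The code has length $n(B+\kappa)$, and its rates tend to $(R_c,R_1)$ as $n\to\infty$ and then $B\to\infty$. Fixing the codebooks, the labels and the encoder's random seeds gives a deterministic code. Taking limits gives all of (3), since only the origin is involved when $\Lambda=0$.

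*The case $\Delta=0$.* Suppose first that the law of $O$ depends on $x_1$. Consider the preamble's signalling law, with $V$ the fair signalled bit and $U$ constant. It has $\Delta>0$, $\Theta=0$ and $\Lambda\ge0$. Mixing it in with weight $\epsilon$, as in Appendix A, gives a law with $\Delta>0$ whose region contains $(1-\epsilon)(R_c,R_1)$. Let $\epsilon\to0$.

Otherwise (4) applies. Then $X_2$ is independent of $S$, and
$$P_{V|S,X_2}(\cdot|s,x_2)=P_{V|O,X_2}(\cdot|o,x_2)$$
for every triple $(s,o,x_2)$ of positive probability. Take $R_a=0$.

The choice of $t_0$ no longer depends on the states, and the second factor of (10) does not depend on $t_b$. As a function of $t_b$, the first factor is proportional to
$$\frac{p(\mathbf v_b|\mathbf s[b],\mathbf x_{2,b})}{p(\mathbf v_b|\mathbf x_{2,b})}=\frac{p(\mathbf v_b|\mathbf o[b],\mathbf x_{2,b})}{p(\mathbf v_b|\mathbf x_{2,b})}.$$
The seeds are part of the code, so Encoder 2 can compute $t_b$ itself at the end of block $b$. Neither the preamble nor (7) is needed, and the rest of the proof is unchanged.

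#### 2) Converse Part

Assume that the observation is switched. Take any code, and allow Encoder 1 to use $O^{i-1}$. Put $\bar W=(W_c,W_1)$. We prove that
$$\tfrac1n\big(I(W_c;Y^n),\,I(W_1;Y^n|W_c)\big)\in\mathcal C.\tag{B-1}$$
The converse then follows from Fano's inequality and Proposition 1.

*Step (a): Hybrid sequences.* Define $F_i$ and $G_i$ by the following table.

| Mode $M_i$ | $F_i$ | $G_i$ |
|---|---|---|
| $\mathsf s$ | $(Z_i,S_i)$ | $(Z_i,S_i)$ |
| $\mathsf e$ | $(Z_i,Y_i)$ | $(Z_i,S_i)$ |
| $\mathsf f$ | $(Z_i,Y_i)$ | $(Z_i,Y_i)$ |

Given $X_{2,i}$, each of $F_i$ and $G_i$ determines $M_i$ and $O_i$. By induction on $i$,
$$X_{2,i}\text{ is a function of }(W_c,F^{i-1})\text{, and also of }(W_c,G^{i-1}).\tag{B-2}$$

Let $T$ be uniform on $[1:n]$ and independent of everything else. Variables without a time index are evaluated at time $T$. Set
$$\begin{aligned}
K_0&=(T,W_c,F^{T-1},Y_{T+1}^n),&K_{\mathsf s}&=(K_0,W_1),\\
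K_{\mathsf e}&=(T,\bar W,G^{T-1},F_{T+1}^n),&K_{\mathsf f}&=(T,\bar W,G^{T-1},S_{T+1}^n).
\end{aligned}$$
By (B-2), each of these determines $X_2$. For a variable $K$ and a mode $\mu$, let
$$D_\mu(K)=\Pr(M=\mu)\big[H(S|K,X_2,Z,M=\mu)-H(Y|K,X_2,Z,M=\mu)\big].$$
Let $d_\mu$ be its value for constant $K$.

*Step (b): Three exchanges.* For arbitrary $J$, $A^n$ and $C^n$,
$$H(A^n|J)-H(C^n|J)=\sum_{i=1}^n\big[H(A_i|J,A^{i-1},C_{i+1}^n)-H(C_i|J,A^{i-1},C_{i+1}^n)\big].\tag{B-3}$$
This is a form of the Csiszár–Körner sum identity [19]. It holds because the $i$th term equals $H(A^i,C_{i+1}^n|J)-H(A^{i-1},C_i^n|J)$.

By (1), $Y$ is equivalent to $(Z,Y)$ once $X_2$ is given. The pairs $F$ and $(Z,Y)$ differ only in mode $\mathsf s$, while $G$ and $F$ differ only in mode $\mathsf e$. The mode is a function of $(X_2,Z)$. Hence (B-3) gives
$$H(F^n|W_c)-H(Y^n|W_c)=nD_{\mathsf s}(K_0),\tag{B-4}$$
$$H(F^n|\bar W)-H(Y^n|\bar W)=nD_{\mathsf s}(K_{\mathsf s}),\tag{B-5}$$
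$$H(G^n|\bar W)-H(F^n|\bar W)=nD_{\mathsf e}(K_{\mathsf e}).\tag{B-6}$$
For the last exchange we put the states in the future. Apply (B-3) with $A^n=G^n$ and $C^n=S^n$, and use $H(S^n|\bar W)=nH(S)$:
$$\begin{aligned}
nH(S)-H(G^n|\bar W)&=n[H(S|K_{\mathsf f})-H(G|K_{\mathsf f})]\\
&\le n[H(S,Z|K_{\mathsf f})-H(G|K_{\mathsf f})]=nD_{\mathsf f}(K_{\mathsf f}).
\end{aligned}\tag{B-7}$$
Let $D=D_{\mathsf s}(K_{\mathsf s})+D_{\mathsf e}(K_{\mathsf e})+D_{\mathsf f}(K_{\mathsf f})$. Adding (B-5)–(B-7) yields
$$H(Y^n|\bar W)\ge n[H(S)-D].\tag{B-8}$$
The chain rule and (B-2) also give
$$H(F^n|W_c)\le nH(F|X_2)=n[H(S,Z|X_2)-d_{\mathsf e}-d_{\mathsf f}],\tag{B-9}$$
$$H(G^n|\bar W)\le nH(G|X_2)=n[H(S,Z|X_2)-d_{\mathsf f}].\tag{B-10}$$

*Step (c): The auxiliary variables.* Define
$$(V,U)=\begin{cases}\big((Z,K_0),\,W_1\big)&\text{if }M=\mathsf s,\\ \big((Z,*),\,K_{\mathsf e}\big)&\text{if }M=\mathsf e,\\ \big((Z,K_{\mathsf f}),\,*\big)&\text{if }M=\mathsf f.\end{cases}$$
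We check that the resulting law lies in $\mathcal P$. Represent $Y_i$ as a function of $(X_{1,i},X_{2,i},S_i,\xi_i)$, where the $\xi_i$ are i.i.d. and independent of $(\bar W,S^n)$. Fix $T=i$.

The variables $X_{1,i}$, $X_{2,i}$, $Z_i$, $M_i$, $F^{i-1}$, $G^{i-1}$ and $K_{\mathsf f}$ are functions of $(\bar W,S^n,\xi^{i-1})$. When $M_i\ne\mathsf f$, the observation $O_i$ is a function of $(X_{1,i},X_{2,i},S_i)$. In that case $\xi_i$ affects no later input or output, so it affects neither $K_0$ nor $K_{\mathsf e}$.

Therefore, in every mode, $(U,V,X_1,X_2,S)$ is a function of $(\bar W,S^n,(\xi_l)_{l\ne i})$. It is thus independent of $\xi_i$, and $Y$ has the channel law given this tuple. Finally, $O$ is a function of $(X_2,S,Y)$, and $S\sim Q_S$. So the law belongs to $\mathcal P$.

*Step (d): Evaluation.* Both $O$ and $V$ contain $Z$, so (A-1) gives
$$\Delta=H(S,Z|X_2)-H(S)+[H(O|X_2,Z)-H(S|X_2,Z)]+[H(S|V,X_2)-H(O|V,X_2)].$$
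In mode $\mathsf s$ both brackets contribute zero. In mode $\mathsf e$ their contributions cancel. Evaluating mode $\mathsf f$, and treating $\Theta$ and $\Lambda$ mode by mode in the same way, we obtain
$$\begin{aligned}
\Delta&=H(S,Z|X_2)-H(S)-d_{\mathsf f}+D_{\mathsf f}(K_{\mathsf f}),\\
\Theta&=D_{\mathsf s}(K_{\mathsf s})-D_{\mathsf s}(K_0)+D_{\mathsf e}(K_{\mathsf e})-d_{\mathsf e},\\
\Lambda&=H(Y)-H(S)+D .
\end{aligned}$$
Adding (B-7) and (B-10) shows that $\Delta\ge0$. From (B-4), (B-8) and (B-9),
$$\tfrac1nI(W_1;Y^n|W_c)\le H(S,Z|X_2)-d_{\mathsf e}-d_{\mathsf f}-D_{\mathsf s}(K_0)-H(S)+D=\Theta+\Delta .$$
From (B-8) and $H(Y^n)\le nH(Y)$, we get $\frac1nI(\bar W;Y^n)\le\Lambda$. This proves (B-1). ∎

### C. Proof of Theorem 2

Let $q=\ell2^\ell$, and let $\mathcal B$ be the set of bijections from $[1:2^\ell]\times[1:\ell]$ to $\mathbb Z_q$. The state $S=(\Pi,\Sigma)$ is uniform on $\mathcal B\times[1:2^\ell]$. The inputs are $X_1=(X',X'')\in[1:2^\ell]\times[1:\ell]$ and $X_2\in\mathcal B$. With noise $\xi$ uniform on $[1:\ell]$, the output is $Y=(Y',Y'')$, where
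$$Y'=\Pi(X',\xi),\qquad Y''=X_2(\Sigma,X'').$$

#### 1) Bound on $\mathcal C$

Consider any joint law of $(\Pi,X')$, with $\xi$ independent of this pair. Put $\delta=\log q!-H(\Pi)\ge0$.

We can describe $\Pi$ by giving $X'$, then the $\ell$ values $\Pi(X',j)$, then the rest of the bijection. Also $\sum_jH(\Pi(X',j))=\ell H(Y'|\xi)\le\ell H(Y')$. Hence
$$H(\Pi)\le\ell+\ell H(Y')+\log(q-\ell)! .$$
Since $q!/(q-\ell)!\ge(q/2)^\ell$, it follows that $\log q-H(Y')\le2+\delta/\ell\le2+\delta$. That is,
$$H(\Pi)-H(Y')\le\log q!-\log q+2.\tag{C-1}$$

Now take any law in $\mathcal P$ and put $K=(U,V,X_2)$. Since $(X_2,Y'')$ determines $\Sigma$,
$$H(S|K)-H(Y|K)\le H(\Pi|K,Y'')-H(Y'|K,Y'').$$
The noise $\xi$ is independent of $(K,S,X_1,Y'')$, so (C-1) applies given each value of $(K,Y'')$. Using $H(Y)\le2\log q$ and $H(S)=\log q!+\ell$, we obtain
$$\Lambda\le\log q-\ell+2=2+\log\ell .$$

#### 2) Achievability

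Let the common message be $(w_1,\dots,w_{n-1})\in\mathbb Z_q^{n-1}$. In all three settings, Encoder 1 sends $X_i'=\Sigma_{i+1}$ for $i<n$.

In setting 1, Encoder 1 recovers $\xi_i$ from $\Pi_i$ and the fed-back output $Y_i'$. It sends $X''_{i+1}=\xi_i$. At time $i+1$, Encoder 2 knows $\Pi_i$ and sends the bijection $X_{2,i+1}=\Pi_i+w_i$. Then, in $\mathbb Z_q$,
$$Y''_{i+1}=\Pi_i(\Sigma_{i+1},\xi_i)+w_i=Y_i'+w_i .$$
The receiver finds $w_i$ by subtraction.

In setting 2, Encoder 2 recovers $\Sigma_{i+1}$ from $(\Pi_i,Y_i')$. In setting 3, we take $Z=X'$, so that it observes $\Sigma_{i+1}$ directly. In both cases Encoder 1 sends $X''=1$, and Encoder 2 chooses a bijection that maps $(\Sigma_{i+1},1)$ to $w_i$. Then $Y''_{i+1}=w_i$.

Each of these codes has zero error and rate $\frac{n-1}n\log q$, which tends to $\ell+\log\ell$. ∎

### D. Proof of Theorem 3

Let $G_0,G_1,G_2$ be independent standard Gaussian variables, and consider
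$$\begin{aligned}
X_2&=\sqrt{P_2}\,G_0,\\
S&=\rho_{2s}\sqrt Q\,G_0+\sqrt{Q(1-\rho_{2s}^2)}\,G_1,\\
X_1&=\alpha G_0+\beta G_1+\sqrt{P'}\,G_2,
\end{aligned}\tag{D-1}$$
with $\alpha=\rho_{12}\sqrt{P_1}$ and $\beta=\rho_{1s}\sqrt{P_1}$. In this appendix, $h$ denotes differential entropy. Direct calculation gives
$$r_1=h(S,Y|X_2)-h(S)-h(\xi),\qquad r_2=I(X_2;Y).\tag{D-2}$$

#### 1) Direct Part

It suffices to treat $O=Y$ without feedback to Encoder 1. Assume $r_1>0$. Parameters with $r_1=0$ are limits of such parameters, obtained by shrinking the three correlations.

Take $U$ constant and
$$V=\sqrt{P'}\,G_2+\frac{P'}{P'+N}\Big(\sqrt{Q(1-\rho_{2s}^2)}+\beta\Big)G_1 .$$
Given $X_2$, this is Costa's auxiliary variable [17], so
$$I(V;Y|X_2)-I(V;S|X_2)=\tfrac12\log(1+P'/N).$$
Also $I(X_2;S)=-\frac12\log(1-\rho_{2s}^2)$. Hence $\Delta=r_1$ and $\Lambda=r_1+r_2$.

The scheme of Section III-A and its analysis for $\Delta>0$ apply with densities in place of mass functions. In the preamble, Encoder 2 is silent and Encoder 1 uses a Gaussian channel code that treats the state as noise.

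To meet the power constraints, design the code for slightly smaller powers, and let an encoder fall silent if it would exceed its budget. Under the ideal law the inputs are i.i.d., so this event has vanishing probability. Continuity in the powers gives (11).

#### 2) Converse Part

Allow $X_{1,i}$ to depend on $(\bar W,S^n,Y^{i-1})$ and $X_{2,i}$ on $(W_c,S^{i-1},Y^{i-1})$, where $\bar W=(W_c,W_1)$. Then $h(Y^n|\bar W,S^n)=nh(\xi)$. With a uniform time index as in Appendix B, the chain rule gives
$$\begin{aligned}
0\le I(W_1;Y^n|W_c)&\le h(S^n,Y^n|W_c)-nh(S)-nh(\xi)\\
&\le n[h(S,Y|X_2)-h(S)-h(\xi)],
\end{aligned}\tag{D-3}$$
$$\begin{aligned}
I(\bar W;Y^n)&=h(Y^n)+h(S^n|\bar W,Y^n)-nh(S)-nh(\xi)\\
&\le n[h(Y)+h(S|X_2,Y)-h(S)-h(\xi)].
\end{aligned}\tag{D-4}$$
In both final inequalities we used that the conditioning in the $i$th term of the chain rule determines $X_{2,i}$.

Replace $(X_1,X_2,S,\xi)$ by a centred Gaussian vector with the same second moments. This does not decrease $h(Y)$, $h(S,Y|X_2)$ or $h(S|X_2,Y)$. To see this, subtract the best linear estimate and apply the Gaussian maximum-entropy bound.

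The noise remains independent of $(X_1,X_2,S)$. This triple has the form (D-1), with some $\bar P_2\le P_2$ in place of $P_2$, with coefficients of arbitrary sign, and with $\alpha^2+\beta^2+P'\le P_1$. If $\bar P_2=0$, take $\alpha=\rho_{2s}=0$. Inequality (D-3) forces $|\rho_{2s}|<1$. By (D-2), the brackets in (D-3) and (D-4) become $r_1$ and $r_1+r_2$, evaluated at these coefficients.

Now replace $\bar P_2$ by $P_2$, $\rho_{2s}$ by $|\rho_{2s}|$, $\beta$ by $-|\beta|$, and $\alpha$ by $\sqrt{P_1-\beta^2-P'}$. This preserves $r_1$ and does not decrease $r_2$. Hence $\frac1n\big(I(W_c;Y^n),I(W_1;Y^n|W_c)\big)$ lies in the region (11).

That region is compact, because $r_1\ge0$ implies $1-\rho_{2s}^2\ge N/(N+P_1)$. Fano's inequality completes the proof. ∎
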